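# Recovering Heterogeneous Beliefs from Snapshots of a Financial Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jalan, Chakrabarti, and Sarkar, a network of contracts arises from the beliefs of $n$ mean-variance firms. Their analysis suggests that a regulator cannot trace changes in the network to their causes. We determine how much history the regulator needs to do so. Each firm has its own unknown covariance matrix and risk aversion, which stay fixed while expected returns change. The regulator sees only contract sizes. Let $d$ be the largest number of contracts held by a firm.

If expected returns drift independently with a common volatility, then $O(d+\log n)$ snapshots and one convex program suffice to trace shocks and target interventions for 99% of contracts. Suppose instead that each firm revises its expectations with a known probability $\theta\le 1/2$ per period, by amounts with an arbitrary unknown joint density. Then $O(d+\theta^{-1}\log n)$ noiseless snapshots reveal every revised contract. They also reveal exactly, up to scale, the part of the risk beliefs that determines inter-firm contract sizes. Neither bound depends on the conditioning of the covariances.

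Conversely, on the complete network, with at most $n/2$ snapshots of Gaussian drift, no method finds the source of a shock with worst-case probability above $O(1/n)$. So order $n$ snapshots are necessary and sufficient there, although there are order $n^2$ contracts and order $n^3$ unknowns.

## 1. Introduction

A regulator can often see the contracts between firms, but not the reasons for them. A contract may grow because its parties expect higher profits. It may also grow because one party is hedging a shock that began elsewhere. These two cases call for different responses.

Jalan, Chakrabarti, and Sarkar (2022), henceforth JCS, give a model in which this problem is precise. Firms hold private beliefs about returns and risks, and agree on contracts through bilateral prices. JCS pose two tasks for the regulator. In *source detection*, it must find the belief whose change moved the network. In *targeted intervention*, it must move one contract without moving the others.

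Their conclusions are pessimistic. When covariances are ill-conditioned, the contract that moves most is often not the source. They also note that beliefs are not identifiable without assumptions on how they change. Their inference method requires all firms to share one covariance matrix and one risk aversion. This leaves three questions:

1. Can heterogeneous beliefs be inferred from contract sizes alone?
2. Does ill-conditioning defeat every method of detection and targeting?
3. How many snapshots does the regulator need?

We first discuss related work.

**Beliefs in financial networks.** JCS estimate a shared covariance by a semidefinite program, assuming that expected returns follow independent Brownian motions with equal parameters. Jalan and Chakrabarti (2024) learn expected returns from strategic firms when the shared covariance is known. In our setting, all $n$ covariances are unknown and unrelated.

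**Learning linear equilibrium systems.** The closest work is by Rayas, Anguluri, and Dasarathy (2022). They observe $H^{-1}\mathbf z$, where $H$ is an $N\times N$ positive definite matrix with $k$ nonzero entries per row and $\mathbf z$ has known covariance. They show that likelihood maximization is convex. They recover $H$ from order $k^2\log N$ samples, under incoherence conditions and with constants that depend on norms of $H$ and $H^{-1}$. Our program (3) is their program without the penalty. They must also find the support of $H$, which is known to us. In return, we obtain a sample size linear in $k$, with no incoherence or norm conditions.

Gaussian graphical models can be learned without condition number bounds (Misra, Vuffray, and Lokhov 2020). But our precision matrix is $H^2$, which is dense for a complete financial network.

**Sparse inputs.** Exact dictionary learning recovers a general $N\times N$ mixing matrix from sparse inputs, and needs at least $N$ samples (Spielman, Wang, and Wright 2012). We could instead treat each row of $H$ separately. That requires finding a sparse vector in a $k$-dimensional subspace. At constant density, there is evidence that spectral and low-degree methods need about $k^2$ samples for that task (Mao and Wein 2021). Our Theorem 3 needs order $k+\log N$, because positive definiteness ties the rows together.

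### 1.1. Our Contributions

Throughout, covariances and risk aversions are constant over the observation window. Prices are not observed.

**Beliefs that drift (Section 2.2):** We keep the Brownian assumption of JCS and drop the requirement that firms agree about risk. From $T$ changes of the network, a convex program achieves mean squared error $O((d+\log n)/T)$ per contract. This holds for every network and all positive definite beliefs. If risk beliefs come from a known log-concave prior, the posterior mean achieves this error on every contract at once.

**Beliefs that are revised intermittently (Section 2.3):** If firms revise at independent random times, noiseless snapshots give exact recovery up to scale. The revisions only need a joint density. The algorithm takes polynomial time when revisions are rare. A second algorithm handles frequent Gaussian revisions efficiently, under a nondegeneracy condition.

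**The limits of regulation (Section 3):** These estimates solve both tasks of JCS, for most contracts or for all of them, according to the case. We also prove a lower bound against every method under Gaussian drift. On well-connected networks with $d\ge\log n$, it matches the upper bound up to a constant factor.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $A\succ0$ means that $A$ is symmetric and positive definite. The vector $\mathbf 1_e$ is the standard basis vector of contract $e$. The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise.

## 2. Inferring Heterogeneous Beliefs

### 2.1. The Model

There are $n\ge2$ firms and a known set $\mathcal E$ of $N$ permitted contracts. A contract is a pair of firms $\{i,j\}$ or a self-investment $\{i\}$. No firm has more than $d$ contracts. Let $\partial e$ be the set of contracts that share a firm with $e$, including $e$. Thus $|\partial e|\le 2d$.

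Contract sizes form a symmetric matrix $W$, and prices form a skew-symmetric matrix $P$. Both vanish outside $\mathcal E$. Let $\mathbf w_i$ and $\mathbf p_i$ be their $i$th columns. Firm $i$ has utility
$$\mathbf w_i^T(\boldsymbol\mu_i-\mathbf p_i)-\gamma_i\,\mathbf w_i^T\Sigma_i\mathbf w_i,\qquad \gamma_i>0,\quad \Sigma_i\succ0 .$$
The pair $(W,P)$ is *stable* if every firm maximizes its utility at the prices $P$. Let $M$ be the matrix with columns $\boldsymbol\mu_i$.

We use one coordinate per contract. For $e=\{i,j\}$, put $w_e=\sqrt2\,W_{ij}$ and $b_e=(M_{ij}+M_{ji})/\sqrt2$. For $e=\{i\}$, put $w_e=W_{ii}$ and $b_e=M_{ii}$.

**Definition 1 (Risk matrix).** The risk matrix $H\succ0$ is defined by $\mathbf w^TH\mathbf w=\sum_i2\gamma_i\,\mathbf w_i^T\Sigma_i\mathbf w_i$.

Adding the first-order conditions of the two parties to a contract cancels its price. This gives $H\mathbf w=\mathbf b$. Conversely, if $H\mathbf w=\mathbf b$, the first-order conditions define skew-symmetric prices. So the stable network is $\mathbf w=H^{-1}\mathbf b$.

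Row $e$ of $H$, written $\mathbf h_e$, is supported on $\partial e$. For distinct firms $i,j,k$,
$$H_{\{i,j\},\{i,k\}}=\gamma_i\Sigma_{i;jk},\qquad H_{\{i,j\},\{i,j\}}=\gamma_i\Sigma_{i;jj}+\gamma_j\Sigma_{j;ii}.$$
Hence $H$ contains every firm's weighted covariances between its contracts, and the combined weighted variance of every contract. Contract sizes depend on risk beliefs only through $H$. The possible risk matrices are the sums $\sum_iH_i$, where $H_i$ is positive definite on firm $i$'s contracts and zero elsewhere.

The regulator sees $T+1$ snapshots. Let $\mathbf x_t$ and $\mathbf z_t$ be the changes in $\mathbf w$ and $\mathbf b$ in period $t$. Then
$$H\mathbf x_t=\mathbf z_t,\qquad t=1,\dots,T. \tag{1}$$
Only the $\mathbf x_t$ are observed. Put $\hat V=T^{-1}\sum_t\mathbf x_t\mathbf x_t^T$.

**Example 1 (One change is ambiguous).** A dealer has two contracts, which change by $(1,-2)$. If $H=\left[\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right]$, the shock was $(1,0)$. If $H=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, it was $(0,-1)$. So either contract could be the source.

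**Definition 2 (Spillover).** For an estimate $\hat H$ with rows $\hat{\mathbf h}_e$, define
$$\boldsymbol\delta_e=H^{-1}\hat{\mathbf h}_e-\mathbf 1_e,\qquad L(\hat H)=\frac1N\sum_e\|\boldsymbol\delta_e\|^2=\frac1N\|\hat HH^{-1}-I\|_F^2. \tag{2}$$

Suppose the regulator shifts $\mathbf b$ by $\hat{\mathbf h}_e$, intending to move only contract $e$ by one unit. Then $\boldsymbol\delta_e$ is the unintended change in the whole network. So this loss includes any amplification caused by ill-conditioning.

### 2.2. Beliefs that Drift

**Assumption 1.** The $\mathbf z_t$ are independent, with mean zero, identity covariance, and sub-Gaussian norm at most $K$.

If the entries of $M$ are independent driftless Brownian motions with a common volatility, then $\mathbf z_t\sim\mathcal N(\mathbf 0,\sigma^2I)$. Setting $\sigma=1$ only fixes the scale of $H$. Some restriction on the covariance of $\mathbf z_t$ is necessary. On a star network, any $H$ can produce any positive definite covariance of $\mathbf x_t$ if the firms' drift covariances are unrestricted.

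Consider the convex program
$$\min_{G\succ0}\ \tfrac12\operatorname{tr}(G\hat VG)-\log\det G\qquad\text{subject to } G_{ef}=0\ \text{ for } f\notin\partial e. \tag{3}$$

**Theorem 1 (Learning without a Condition Number).** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $K$, such that the following hold when $T\ge C(d+\log n)$.*

1. *For every network and every risk matrix, with probability at least $1-1/n$, the solution $\hat H$ of (3) satisfies $L(\hat H)\le C(d+\log n)/T$.*
2. *Suppose the $\mathbf z_t$ are Gaussian, and $(\gamma_i\Sigma_i)_{i\le n}$ is drawn independently of them from a known log-concave prior. Then, with probability at least $1-1/n$ over the prior and the data, the posterior mean of $H$ satisfies $\max_e\|\boldsymbol\delta_e\|^2\le C(d+\log n)/T$.*

Part 2 covers the data-driven firms of JCS when the risk aversions and the population covariance are known. The Wishart law of a Gaussian sample covariance is log-concave once there are $n+2$ observations.

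The proof of Part 1 rests on one observation. The matrix $Q=GH^{-1}$ need not be symmetric, but its eigenvalues are positive. Hence $\log\det Q\le\operatorname{tr}(Q-I)$. The regulator can compute the left side up to a constant, while the right side measures alignment with the unknown truth. This is the linear case of an inequality used in optimal transport (Talagrand 1996; Ambrosio, Gigli, and Savaré 2005). It reduces the analysis to $N$ separate problems of dimension at most $2d$.

**Remark 1 (The determinant is needed).** The semidefinite program of JCS replaces the determinant by a trace constraint on the shared $\Sigma$. Let $\Sigma$ have eigenvalues $\lambda_a$. Consider candidates with the same eigenvectors and with eigenvalues $\lambda'_a$. Their expected objective is proportional to
$$\sum_{a,b}(1+\mathbb 1\{a=b\})\frac{(\lambda'_a+\lambda'_b)^2}{(\lambda_a+\lambda_b)^2}.$$
At the truth, the partial derivative in $\lambda'_a$ is larger for smaller $\lambda_a$. So the truth is not a constrained minimizer unless $\Sigma\propto I$.

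### 2.3. Beliefs that Are Revised Intermittently

Firms need not update their forecasts in every period. We now use the timing of sticky-information models (Mankiw and Reis 2002). This lets us drop the assumption of a common volatility.

In this subsection there are no self-investments. A firm can optimize over its self-investment first. This leaves a mean-variance utility over its other contracts, with a Schur complement as the covariance.

**Assumption 2.** In each period, each firm *revises* $\boldsymbol\mu_i$ independently, with a known probability $\theta\in(0,1/2]$. Otherwise $\boldsymbol\mu_i$ is unchanged. Conditional on the revision times, the revision vectors have a joint density.

The density is arbitrary and unknown. Revisions may be heavy-tailed, of very different sizes, and dependent across contracts, firms, and periods. We call a contract *revised* if one of its parties revises. The *blocks* of $H$ are the connected components of the graph that joins $e$ and $f$ when $H_{ef}\ne0$. For a connected network, almost every $H$ has one block.

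**Theorem 2 (Exact Recovery).** *Suppose Assumption 2 holds and $T\ge C(d+\theta^{-1}\log n)$. For every network and every risk matrix, with probability at least $1-1/n$, Algorithm 1 returns $H$ up to one positive factor per block. It therefore finds exactly which contracts were revised in each period. It uses $T\,n^{C}e^{C\theta d}$ exact arithmetic operations.*

The scale factors cannot be removed, since rescaling a block together with its shocks leaves (1) unchanged. For $\theta=\min\{1/2,(\log n)/d\}$, the theorem needs $O(d+\log n)$ snapshots and polynomial time.

Let $p_m=1-(1-\theta)^m$ and $\ell=T(p_2+p_3)/2$. Call a nonzero vector $\mathbf h$ *quiet* if $\mathbf h^T\mathbf x_t\neq0$ in at most $\ell$ periods.

**Algorithm 1 (Sample and match).**

1. For each $e$, repeat the following $\lceil n^{C_1}e^{C_1\theta d}\rceil$ times. Draw a uniformly random set $J$ of $q=\lceil C_0(d+\theta^{-1}\log n)\rceil$ periods. Find the vectors $\mathbf h$ supported on $\partial e$ with $\mathbf h^T\mathbf x_t=0$ for all $t\in J$. If they form a line spanned by a quiet vector, store that vector.
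2. Remove proportional duplicates. Assign the stored vectors to rows so as to maximize the absolute product of the diagonal entries.
3. Rescale the rows to make the matrix symmetric with a positive diagonal.

Here $C_0$ and $C_1$ are absolute constants. Step 1 is random sample consensus, as used for subspace recovery by Hardt and Moitra (2013). Step 2 adapts the assignment step of Shimizu et al. (2006).

When $\theta$ is constant, Algorithm 1 takes time exponential in $d$. We can avoid this by using the determinant again. Suppose the rows outside a set $B$ of contracts are known up to scale. They determine the $N\times|B|$ matrix $R_B$ whose rows in $B$ form the identity and which satisfies $\mathbf h_f^TR_B=\mathbf 0$ for all $f\notin B$. Consider
$$\min_G\ \tfrac12\operatorname{tr}(G\hat VG^T)-\log\det(GR_B)\qquad\text{subject to } GR_B\succ0,\quad G_{ef}=0\ \text{ for } f\notin\partial e. \tag{4}$$
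Here $G$ has one row for each $e\in B$. This program is convex, and equals (3) when $B=\mathcal E$.

**Algorithm 2 (Estimate, round, and eliminate).** Start with $B=\mathcal E$. Repeat until $B$ is empty:

1. Solve (4), obtaining rows $\hat{\mathbf h}_e$ for $e\in B$.
2. For each $e\in B$, minimize $\sum_t|\mathbf h^T\mathbf x_t|$ over vectors $\mathbf h$ supported on $\partial e$ with $\mathbf h^T\hat V\hat{\mathbf h}_e=1$.
3. If the minimizer is quiet and its support is exactly $\partial e$, record it as row $e$ and remove $e$ from $B$.

Finally, rescale the rows as in Algorithm 1. Step 2 is the rounding device of Qu, Sun, and Wright (2016).

**Theorem 3 (Efficient Recovery under Frequent Revisions).** *Suppose Assumption 2 holds with independent $\mathcal N(\mathbf 0,\sigma^2I)$ revision vectors. Suppose every firm has at least three counterparties, and $H_{ef}\ne0$ whenever $f\in\partial e$. Let $T\ge C_\theta(d+\log n)$, where $C_\theta$ depends only on $\theta$. Then, with probability at least $1-1/n$, Algorithm 2 returns $H$ up to one positive factor per block. It solves $O(\log n)$ convex programs and $O(N)$ linear programs, each of polynomial size.*

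The condition on $H$ holds for almost all beliefs. Its nonzero entries may be arbitrarily small.

## 3. Insights for Regulators

### 3.1. Source Detection and Targeted Intervention

Suppose the regulator has an estimate $\hat H$. A single entry of $M$ then changes, so the network moves by $\mathbf y=sH^{-1}\mathbf 1_f$ for an unknown contract $f$ and an unknown $s\ne0$. Contract sizes cannot distinguish $M_{ij}$ from $M_{ji}$, so the goal is to find $f$.

**Corollary 1.** *Let $\hat H$ have loss $L$.*

1. ***Source detection.** The largest entry of $\hat H\mathbf y$ in absolute value is at $f$, for all but a fraction $2L$ of the contracts $f$.*
2. ***Targeted intervention.** Shifting $\mathbf b$ by $\hat{\mathbf h}_e$ moves the network to within $\epsilon$ of the intended change $\mathbf 1_e$, for all but a fraction $L/\epsilon^2$ of the contracts $e$.*
3. ***No exceptions.** If $\max_e\|\boldsymbol\delta_e\|\le\epsilon<1/2$, both statements hold for every contract. Under the conclusions of Theorems 2 and 3, every source is found, and each intervention moves only its target.*

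For our estimates, $\hat{\mathbf h}_e$ is supported on $\partial e$. So the intervention involves only the two parties to $e$. It adjusts several of their expected returns, whereas JCS consider adjusting one. This is necessary, because $\mathbf h_e$ is the only shift, up to scale, that moves $e$ alone.

Exact recovery also bears on a second ambiguity. JCS show that one change in the network can be explained either by risk aversion or by expected returns. But expected returns do not enter $H$. Applying Theorem 2 before and after the event exposes any change in risk aversions that does more than rescale the blocks of $H$.

### 3.2. Short Histories

With a short history, the pessimism of JCS is justified for every method.

**Theorem 4 (Lower Bounds).**

1. *Suppose $N\ge2$ and some firm has more than $T$ contracts. For any $H$ and any shocks, a continuum of pairwise non-proportional risk matrices produces the same changes $\mathbf x_t$ from the same shocks.*
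2. *Suppose the network contains $T+1$ edge-disjoint spanning trees, and the $\mathbf z_t$ are independent standard Gaussian vectors. Let $f$ be a uniformly random contract. For every $\epsilon>0$ and every method that sees $\mathbf x_1,\dots,\mathbf x_T$ and $H^{-1}\mathbf 1_f$, there is a risk matrix for which the method finds $f$ with probability at most*
$$\frac{T+2}{N}+\epsilon\ \le\ \frac{2}{n-1}+\epsilon .$$

The complete network has $\lfloor n/2\rfloor$ edge-disjoint spanning trees. More generally, edge connectivity $2(T+1)$ suffices (Nash-Williams 1961; Tutte 1961). Combining this with Theorem 1 gives the following.

**Corollary 2.** *Consider networks whose edge connectivity is of order $d$, with $d\ge\log n$ and $n$ large. Under Gaussian drift, $\Theta(d)$ snapshots are necessary and sufficient to find a uniformly random source with probability $0.99$ for all beliefs. On the complete network, this number is $\Theta(n)$.*

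The hard beliefs in Theorem 4 contain $T+1$ nearly riskless combinations of trades. The history is too short to remove them all, and those that remain mask the source. Theorem 1 shows that no such masking survives a history of order $d+\log n$, however ill-conditioned the beliefs are.

## 4. Conclusions

Contract sizes reveal heterogeneous risk beliefs after a number of snapshots governed by the size of one firm's book. Ill-conditioning can hide the source of a shock before that point. Afterwards, a regulator can trace shocks and target interventions.

Our results have three limitations. Risk beliefs must be constant over the observation window. Exact recovery uses noiseless contract sizes. Finally, under continuous drift, our worst-case guarantee allows a small fraction of exceptional contracts. We remove the exceptions for known log-concave priors, but do not know whether they can be removed for all beliefs with the same number of snapshots.

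## Appendix A. Proofs

### A.1. Two Lemmas

Define $U_e=\{H^{-1}\mathbf h:\operatorname{supp}\mathbf h\subseteq\partial e\}$. We use three facts.

- **(U1)** $\dim U_e\le2d$, and $\mathbf 1_e=H^{-1}\mathbf h_e\in U_e$.
- **(U2)** If $\mathbf u=H^{-1}\mathbf h$, then $\mathbf h^T\mathbf x_t=\mathbf u^T\mathbf z_t$.
- **(U3)** If $\mathbf u\in U_e$ vanishes on $\partial e$, then $\mathbf u=\mathbf 0$. Indeed, $0=\mathbf h^T\mathbf u=\mathbf h^TH^{-1}\mathbf h$.

Let $S=T^{-1}\sum_t\mathbf z_t\mathbf z_t^T$. Let $\mathcal G_\eta$ be the event that
$$|\mathbf u^T(S-I)\mathbf v|\le\eta\|\mathbf u\|\|\mathbf v\|\qquad\text{for all } e \text{ and all }\mathbf u,\mathbf v\in U_e .$$

**Lemma 1.** *Under Assumption 1, let $\eta=C\sqrt{(d+\log n)/T}$, with $C$ large enough in terms of $K$. If $\eta\le1/2$, then $\mathcal G_\eta$ has probability at least $1-1/(4n)$.*

*Proof.* The subspace $U_e$ does not depend on the shocks. The projections of the $\mathbf z_t$ onto it are independent, isotropic, and sub-Gaussian. By Vershynin (2018, Theorem 4.6.1), their empirical second moment is within $K^2\max\{\rho,\rho^2\}$ of the identity with probability at least $1-2e^{-s^2}$, where $\rho=C(\sqrt{2d}+s)/\sqrt T$. Take $s^2=\log(8n^3)$ and a union bound over the $N\le n^2$ contracts. ∎

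**Lemma 2.** *Suppose $\mathcal G_\eta$ holds with $\eta\le1/2$. For every nonempty $B$, program (4) has a minimizer. Every feasible $G$ whose value is within $\eta^2|B|$ of the minimum satisfies*
$$\sum_{e\in B}\|\boldsymbol\delta_e\|^2\le25\eta^2|B|,$$
*where $\mathbf 1_e+\boldsymbol\delta_e$ is row $e$ of $GH^{-1}$.*

*Proof.* The matrix $R_B$ exists and is unique, because the principal submatrix of $H$ outside $B$ is invertible. Let $I_B$ consist of the columns of the identity indexed by $B$. Put $H_B=R_B^THR_B\succ0$. The rows of $HR_B$ outside $B$ vanish, and $R_B^TI_B=I$. Hence $HR_B=I_BH_B$.

This has two consequences. First, the true rows $G^\star=I_B^TH$ are feasible, with $G^\star R_B=H_B$. Second, for every feasible $G$,
$$Q:=GH^{-1}I_B=(GR_B)H_B^{-1}.$$
This is a product of two positive definite matrices, so its eigenvalues are positive. Therefore
$$\log\det(GR_B)-\log\det H_B=\log\det Q\le\operatorname{tr}(Q-I)=\sum_{e\in B}\boldsymbol\delta_e^T\mathbf 1_e .$$

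Let $F$ be the objective of (4), and put $D^2=\sum_{e\in B}\|\boldsymbol\delta_e\|^2$. By (U1), $\boldsymbol\delta_e\in U_e$. By (U2) and the definition of $\mathcal G_\eta$,
$$F(G)-F(G^\star)\ \ge\ \sum_{e\in B}\Big(\boldsymbol\delta_e^T(S-I)\mathbf 1_e+\tfrac12\boldsymbol\delta_e^TS\boldsymbol\delta_e\Big)\ \ge\ -\eta\sqrt{|B|}\,D+\tfrac14D^2 .$$
So the sublevel sets of $F$ are bounded. They are closed, since $F\to\infty$ as $GR_B$ becomes singular. Hence a minimizer exists. If the left side is at most $\eta^2|B|$, then $D\le(2+\sqrt8)\eta\sqrt{|B|}<5\eta\sqrt{|B|}$. ∎

Lemma 2 is deterministic. So $B$ may depend on the data.

### A.2. Proof of Theorem 1

Part 1 follows from Lemmas 1 and 2 with $B=\mathcal E$.

For Part 2, let $X$ be the matrix with columns $\mathbf x_t$. The prior of $H$ is a linear image of a log-concave law, so it is log-concave. The likelihood is proportional to
$$\exp\big(T\log\det H-\tfrac12\|HX\|_F^2\big).$$
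Since $T\ge2d$, the rows of $X$ in each $\partial e$ are almost surely linearly independent. So $H\mapsto Y=HX$ is injective on matrices with the permitted support. Given $X$, the law of $Y$ therefore lives on an affine subspace, where its density is $e^{-\|Y\|_F^2/2}$ times a log-concave function.

By Caffarelli's (2000) contraction theorem, such a law is the image of a standard Gaussian under a 1-Lipschitz map. So its covariance is at most the identity. Also, every 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

Let $\bar{\mathbf h}_e$ be the posterior mean of $\mathbf h_e$. Row $e$ of $Y$ lies in the span of the rows of $X$ in $\partial e$, which has dimension at most $2d$. Hence
$$\Pr\big(\|X^T(\bar{\mathbf h}_e-\mathbf h_e)\|>\sqrt{2d}+s\ \big|\ X\big)\le e^{-s^2/2}.$$
Take $s^2=2\log(2n^3)$ and a union bound over $e$. Lemma 1 holds conditionally on $H$. On $\mathcal G_{1/2}$,
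$$\|X^T(\bar{\mathbf h}_e-\mathbf h_e)\|^2=T\,\boldsymbol\delta_e^TS\boldsymbol\delta_e\ge T\|\boldsymbol\delta_e\|^2/2 .$$
The result follows. ∎

### A.3. Proof of Theorem 2

For a set $A$ of firms, let $\tau(A)$ be the number of periods in which some firm in $A$ revises.

**Lemma 3 (Revision times).** *If $T\ge C(d+\theta^{-1}\log n)$, then with probability at least $1-1/(4n)$,*
$$\tau(A)\le\ell\ \text{ whenever }|A|=2,\qquad \tau(A)\ge\ell+2\min\{|A|,d\}\ \text{ whenever }|A|\ge3. \tag{5}$$

*Proof.* For $|A|=m$, the count $\tau(A)$ is binomial with mean $Tp_m$. We have $p_3-p_2=\theta(1-\theta)^2\ge\theta/4$ and $p_3\le3\theta$. By the Chernoff bound, the first claim fails for a given pair with probability at most $e^{-c\theta T}$.

For $m\ge3$,
$$Tp_m-\ell\ \ge\ Tp_m\,\frac{p_3-p_2}{2p_3}\ \ge\ \frac{Tp_m}{24}.$$
So $\tau(A)\ge\ell+Tp_m/48$, except with probability $e^{-cTp_m}$.

Let $m_0=\max\{3,\lceil1/\theta\rceil\}$. For $3\le m\le m_0$, we have $m\theta\le3/2$, so $p_m\ge m\theta/3$ and $Tp_m\ge(C/3)\,m\log n$. For large $C$, this permits a union bound over all sets of these sizes. It also gives $Tp_m/48\ge2m$.

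A larger set contains a subset of size $m_0$, and $p_{m_0}\ge1/2$. So it has $\tau(A)\ge\ell+T/96\ge\ell+2d$. ∎

Fix $e$ and a set $J$ of periods. Define
$$\mathcal K(J)=\{\mathbf u\in U_e:\ \mathbf u^T\mathbf z_t=0\text{ for all }t\in J\},$$
$$\mathcal W(J)=\{\mathbf u\in U_e:\ u_f=0\text{ for every contract } f \text{ revised during }J\}.$$
Clearly $\mathcal W(J)\subseteq\mathcal K(J)$.

**Lemma 4 (Generic rank).** *Almost surely, for all $e$ and $J$,*
$$\dim\mathcal K(J)=\max_{J'\subseteq J}\big(\dim\mathcal W(J')-|J\setminus J'|\big). \tag{6}$$
*This is also the smallest dimension attained by any shocks supported on the revised contracts.*

*Proof.* Condition on the revision times. For any such shocks, the periods in $J'$ impose no constraint on $\mathcal W(J')$, and each other period imposes at most one. So the left side is at least the right side.

We use the deficiency form of Rado's (1942) theorem. Given finite sets of vectors $(\mathcal A_t)_{t\in J}$, the largest rank obtained by choosing at most one vector from each set is
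$$\min_{J'\subseteq J}\Big(\operatorname{rank}\bigcup_{t\in J'}\mathcal A_t+|J\setminus J'|\Big).$$
Let $\mathcal A_t$ consist of the functionals $\mathbf u\mapsto u_f$ on $U_e$, for $f$ revised in period $t$. Then (6) holds for some choice in which each $\mathbf z_t$ is zero or the basis vector of a revised contract.

So a minor certifying this rank is a nonzero polynomial in the revised coordinates of the shocks. These coordinates are a surjective linear image of the revision vectors, and hence have a joint density. The minor is therefore almost surely nonzero. There are finitely many pairs $(e,J)$. ∎

**Lemma 5 (Quiet vectors are rows).** *Suppose (5) and (6) hold. Then every row of $H$ is quiet. Conversely, every quiet vector supported on some $\partial e$ is a multiple of a row of $H$.*

*Proof.* The number $\mathbf h_f^T\mathbf x_t$ is zero unless $f$ is revised in period $t$. So $\mathbf h_f$ is quiet by (5).

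Conversely, let $\mathbf h$ be quiet and supported on $\partial e$. Put $\mathbf u=H^{-1}\mathbf h$ and $J=\{t:\mathbf u^T\mathbf z_t=0\}$. Then $T-|J|\le\ell$ and $\mathbf u\in\mathcal K(J)$. Let $J'$ attain the maximum in (6), and put $\mathcal W=\mathcal W(J')$. Thus $|J\setminus J'|\le\dim\mathcal W-1$.

Let $A$ be the set of parties to the contracts on which some vector in $\mathcal W$ is nonzero. No firm in $A$ revises during $J'$, so $\tau(A)\le T-|J'|$. By (U3), $\dim\mathcal W$ is at most the number of contracts in $\partial e$ with both parties in $A$. This is at most $2\min\{|A|,d\}$. If $|A|\ge3$, then
$$T-|J|\ \ge\ \tau(A)-|J\setminus J'|\ \ge\ \tau(A)-2\min\{|A|,d\}+1\ >\ \ell,$$
a contradiction.

So $|A|=2$, and $\mathcal W$ is spanned by a single $\mathbf 1_f$. This forces $J'=J$ and $\dim\mathcal K(J)=1$. Hence $\mathcal K(J)=\mathcal W$, and $\mathbf h$ is a multiple of $\mathbf h_f$. ∎

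*Proof of Theorem 2.* We first show that Step 1 finds every row. Fix $e=\{i,j\}$. Call a period *clean* if neither $i$ nor $j$ revises. Call a set $J$ of $q$ clean periods *rich* if the contracts in $\partial e\setminus\{e\}$ can be assigned to distinct periods of $J$ in which they are revised.

Suppose $J$ is rich. Consider the shocks that equal $\mathbf 1_f$ in the period assigned to $f$, and zero in unassigned periods. By (U3), they leave a kernel of dimension at most one. By Lemma 4, the actual $\mathcal K(J)$ has dimension at most one. It contains $\mathbf 1_e$, because $J$ is clean. So a trial that draws $J$ finds $\mathbf h_e$.

Next, condition on the revision times of $i$ and $j$, and fix a set of $q$ clean periods. Each contract in $\partial e\setminus\{e\}$ has one party outside $e$. Each such firm is a party to at most two of these contracts. Assign periods greedily, one firm at a time. At least $q-2d$ periods are unused at each step, and the current firm's revision times are independent of the earlier steps. So the set fails to be rich with probability at most
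$$2d\cdot\Pr\big(\mathrm{Bin}(q-2d,\theta)\le1\big)\ \le\ \frac1{8n^3},$$
when $C_0$ is large. By Markov's inequality and a union bound over $e$, the following holds with probability at least $1-1/(4n)$: for every $e$, at least half of the clean $q$-sets are rich.

Take $C$ large enough that $T\ge16q$. By (5), at most $\ell\le T\min\{3\theta,7/8\}$ periods are not clean. So a random $q$-set is clean with probability at least
$$\Big(1-\frac{\ell}{T-q}\Big)^q\ \ge\ e^{-C'\theta q}$$
for an absolute constant $C'$. Since $\theta q\le C_0(\theta d+\log n)+1$, a large $C_1$ ensures that every row is found with probability at least $1-1/(4n)$. By Lemma 5, every row found is stored, and nothing else is.

We now have all rows, with unknown order and nonzero scales. Positive definiteness gives $|H_{ef}|<\sqrt{H_{ee}H_{ff}}$ for $e\ne f$. So every permutation $\pi$ other than the identity satisfies
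$$\prod_e|H_{\pi(e),e}|<\prod_eH_{ee}.$$
The unknown scales multiply all these products by the same factor. Hence Step 2, which is an assignment problem, finds the true order.

Finally, whenever $H_{ef}\ne0$, symmetry forces rows $e$ and $f$ to have the same scale. So Step 3 returns $DH$, where $D$ is a positive diagonal matrix that is constant on each block. Then $DH\mathbf x_t=D\mathbf z_t$. Almost surely, the support of this vector is the set of contracts revised in period $t$. ∎

### A.4. Proof of Theorem 3

Rescale $H$ so that the shocks have unit variance. Let $a_i$ indicate that firm $i$ revises in a given period. Conditional on these indicators, the coordinates $z_{\{i,j\}}$ are independent centered Gaussians with variances $(a_i+a_j)/(2\theta)$. So Assumption 1 holds with $K=C\theta^{-1/2}$.

**Lemma 6.** *There is $c_\theta>0$ such that the following holds with probability at least $1-1/(4n)$ when $T\ge C_\theta(d+\log n)$. For every $e$, every $\alpha\in\mathbb R$, and every $\mathbf v\in U_e$ with $v_e=0$,*
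$$\frac1T\sum_t|\alpha z_{t,e}+\mathbf v^T\mathbf z_t|\ \ge\ |\alpha|\,m_e+c_\theta\|\mathbf v\|,\qquad\text{where } m_e=\frac1T\sum_t|z_{t,e}| . \tag{7}$$

*Proof.* By symmetry, assume $\alpha\ge0$. Define
$$\varphi_{\mathbf v}(\mathbf z)=\operatorname{sign}(z_e)\,\mathbf v^T\mathbf z+\mathbb 1\{z_e=0\}\,|\mathbf v^T\mathbf z|,$$
with $\operatorname{sign}(0)=0$. Then $|\alpha z_e+\mathbf v^T\mathbf z|\ge\alpha|z_e|+\varphi_{\mathbf v}(\mathbf z)$.

The first term of $\varphi_{\mathbf v}$ has mean zero, since $v_e=0$. For the second term, condition on neither party to $e$ revising, which has probability at least $1/4$. Every other contract has a party outside $e$. So $\mathbf v^T\mathbf z$ has conditional second moment at least $\|\mathbf v\|^2/2$, and conditional fourth moment at most $3\theta^{-2}\|\mathbf v\|^4$. Hölder's inequality gives $\mathbb E\varphi_{\mathbf v}\ge2c_\theta\|\mathbf v\|$ for some $c_\theta>0$.

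Also, $|\varphi_{\mathbf v}-\varphi_{\mathbf v'}|\le|(\mathbf v-\mathbf v')^T\mathbf z|$. So the centered empirical mean of $\varphi_{\mathbf v}$ has sub-Gaussian increments of size $CK\|\mathbf v-\mathbf v'\|/\sqrt T$. Apply Dudley's tail bound (Vershynin 2018, Theorem 8.1.6) on a unit ball of dimension at most $2d$. The largest deviation is at most $CK(\sqrt d+s)/\sqrt T$, with probability at least $1-2e^{-s^2}$. For $s^2=\log(8n^3)$ and large $C_\theta$, this is at most $c_\theta$. Positive homogeneity and a union bound over $e$ finish the proof. ∎

*Proof of Theorem 3.* Fix $\eta=\min\{1/20,c_\theta/50\}$. By Lemmas 1, 3, 4, and 6, with probability at least $1-1/n$, the event $\mathcal G_\eta$ and statements (5)–(7) all hold. We argue on this event.

*Every recorded row is correct.* By Lemma 5, a vector recorded for $e$ is a multiple of some $\mathbf h_f$. Comparing supports gives $\partial f=\partial e$. If $f\ne e$, some party $j$ to $e$ is not a party to $f$. At most two of $j$'s contracts share a firm with $f$, but $j$ has at least three. So $\partial e\ne\partial f$, a contradiction. In particular, the algorithm computes $R_B$ correctly at each stage.

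*Each stage records at least half of $B$.* By Lemma 2, at least half of the contracts $e\in B$ have $\|\boldsymbol\delta_e\|\le8\eta$. Fix one, and put $\hat{\mathbf u}=\mathbf 1_e+\boldsymbol\delta_e$. In the linear program, write $H^{-1}\mathbf h=\alpha\mathbf 1_e+\mathbf v$, where $\mathbf v\in U_e$ and $v_e=0$. The constraint becomes
$$\alpha\beta+\mathbf v^TS\hat{\mathbf u}=1,\qquad\text{where }\beta=\mathbf 1_e^TS\hat{\mathbf u}.$$
On $\mathcal G_\eta$, we have $\beta\ge1-10\eta\ge1/2$, $\ |\mathbf v^TS\hat{\mathbf u}|\le10\eta\|\mathbf v\|$, and $m_e\le2$. By (7), the objective divided by $T$ is at least
$$\frac{m_e}{\beta}\big(1-10\eta\|\mathbf v\|\big)+c_\theta\|\mathbf v\|\ \ge\ \frac{m_e}{\beta}+(c_\theta-40\eta)\|\mathbf v\|.$$
The feasible point with $\mathbf v=\mathbf 0$ has value $m_e/\beta$. So the unique minimizer is $\mathbf h_e/\beta$, and it is recorded.

Hence there are at most $1+\log_2N$ stages and at most $2N$ linear programs. By Lemma 2, it suffices to solve each convex program to accuracy $\eta^2|B|$. The final rescaling works as in Theorem 2. ∎

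### A.5. Proof of Corollary 1

Let $\Delta=\hat HH^{-1}-I$, so that $\hat H\mathbf y=s(\mathbf 1_f+\Delta\mathbf 1_f)$. If detection fails, then $|\Delta_{ef}|\ge|1+\Delta_{ff}|$ for some $e\ne f$. This implies $\|\Delta\mathbf 1_f\|^2\ge1/2$. The squared column norms sum to $NL$, which proves Part 1.

Part 2 is Markov's inequality applied to (2). For Part 3, if all rows of $\Delta$ have norm below $1/2$, then all its entries are below $1/2$ in absolute value. Under exact recovery, $\hat HH^{-1}$ is a positive diagonal matrix. ∎

### A.6. Proof of Theorem 4

For Part 1, choose $\mathbf v\ne\mathbf 0$ supported on the given firm's contracts and orthogonal to $\mathbf x_1,\dots,\mathbf x_T$. For every $a\ge0$, the matrix $H+a\mathbf v\mathbf v^T$ is a risk matrix that satisfies (1). No two of these are proportional, since $H$ has rank at least two.

For Part 2, we need a standard fact about images of densities (see Alexandrova, Bogachev, and Pilipenko 1999).

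**Lemma 7.** *Let $\omega$ have a density on an open subset of Euclidean space. Suppose smooth maps $F_k$ converge to $F$, together with their first derivatives, uniformly on compact sets. Suppose the derivative of $F$ is surjective almost everywhere. Then the law of $F_k(\omega)$ converges to the law of $F(\omega)$ in total variation.*

*Proof.* Use $L^1$ approximation and a partition of unity. We may then assume that the density is continuous and supported in a small ball, around a point where the derivative is surjective. Append some coordinates of $\omega$ to $F$ to obtain a diffeomorphism with nearly constant derivative on a slightly larger ball. For large $k$, the same extension of $F_k$ is also a diffeomorphism there. By the change of variables formula, the image densities converge pointwise. By Scheffé's lemma, they converge in $L^1$. Dropping the appended coordinates cannot increase total variation. ∎

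*Step 1: Riskless combinations of trades.* Let $r=T+1$. Consider an $N\times r$ matrix $\Phi$ with rows $\Phi_e$. Let $\Phi^{(i)}$ be its restriction to firm $i$'s contracts. Call $\Phi$ *good* if every $\Phi^{(i)}$ has rank $r$ and the equations
$$\Phi_e(\mathbf a_i-\mathbf a_j)=0\qquad\text{for all }e=\{i,j\}\in\mathcal E$$
force $\mathbf a_1=\dots=\mathbf a_n$ in $\mathbb R^r$.

A good matrix exists: give every edge of the $k$th spanning tree the $k$th basis vector. This is the tree-packing argument of rigidity theory (Tay 1984). Goodness is a maximal-rank condition. So it holds on an open set whose complement is a proper algebraic subset. It is also preserved by right multiplication by invertible matrices.

Every firm has at least $r$ contracts. Fix a set $A$ of $r$ contracts of firm 1, and let $B=\mathcal E\setminus A$. Let $\Phi=\Phi(Y)$ equal the identity on the rows in $A$, and a matrix $Y$ on the rows in $B$. By the previous paragraph, $\Phi(Y)$ is good for an open set of $Y$ of full measure.

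For such $Y$, let $\Pi_i$ be the orthogonal projection onto the complement of the column space of $\Phi^{(i)}$, acting on firm $i$'s contracts. Put $H_0=\sum_i\Pi_i$. A vector lies in $\ker H_0$ exactly when its restriction to each firm $i$ has the form $\Phi^{(i)}\mathbf a_i$. Since $\Phi$ is good, $\ker H_0$ is the column space of $\Phi$.

*Step 2: The beliefs.* For $\Lambda\succ0$ of size $r$ and for $\nu>0$, put
$$H_\nu=\nu^{-1}H_0+I_A\Lambda^{-1}I_A^T+\nu I .$$
This is a risk matrix. The middle term belongs to firm 1, and the last term can be split between the parties to each contract.

The matrix $E=[\Phi,\ I_B]$ is invertible. Let $D_\nu=\operatorname{diag}(I_r,\nu I)$. Then
$$D_\nu E^TH_\nu E=\begin{bmatrix}\Lambda^{-1}+\nu\Phi^T\Phi&\nu Y^T\\ \nu^2Y&I_B^TH_0I_B+\nu^2I\end{bmatrix}.$$
This is invertible at $\nu=0$, because no nonzero vector in $\ker H_0$ vanishes on $A$. Hence
$$H_\nu^{-1}=E\,(D_\nu E^TH_\nu E)^{-1}D_\nu E^T$$
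extends smoothly in $(\nu,Y,\Lambda)$ to $\nu=0$, where it equals $\Phi\Lambda\Phi^T$.

Draw $\Lambda$ from any density on the positive definite matrices. Independently, draw $Y$ uniformly from a cube of radius $\zeta<1$ around the matrix $Y_0$ whose entries are all one. Let $Z$ have columns $\mathbf z_t$. If the source is $f$, the data are $H_\nu^{-1}[Z,\mathbf 1_f]$.

*Step 3: The limit hides the source.* Let $f\in B$. At $\nu=0$, the rows of the data in $A$ and in $B$ are, respectively,
$$\Xi=\Lambda\,[\Phi^TZ,\ Y_f^T]\in\mathbb R^{r\times r}\qquad\text{and}\qquad Y\Xi .$$
For fixed $Y$, the map $(\Lambda,Z)\mapsto\Xi$ has a surjective derivative. Indeed, $Y_f\ne\mathbf 0$, so varying $\Lambda$ moves the last column freely. Varying $Z$ then moves the other columns freely.

Apply Lemma 7 as $Y\to Y_0$. For small $\zeta$, the conditional law of $\Xi$ given any $Y$ in the cube is within $\epsilon/2$ of its law at $Y_0$. That law does not depend on $f$, since all rows of $Y_0$ are equal. So at $\nu=0$, the laws of the data for all $f\in B$ are within $\epsilon/2$ of one common law.

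*Step 4: Passing to $\nu>0$.* Fix this $\zeta$. The matrix $\Phi^TZ$ is a nondegenerate Gaussian matrix of size $r\times(r-1)$. So $\Xi$ is almost surely invertible. Hence the map $(Y,\Lambda,Z)\mapsto(\Xi,Y\Xi)$ has a surjective derivative almost everywhere.

Apply Lemma 7 as $\nu\to0$. For some $\nu>0$, the laws of the data for all $f\in B$ are within $\epsilon$ of the common law. So the success probabilities of any method, summed over $f\in B$, are at most $1+\epsilon|B|$. The sources in $A$ add at most $r$.

The success probability, averaged over $f$ and the prior, is therefore at most $(r+1)/N+\epsilon$. Some risk matrix attains at most this average. Finally, $N\ge r(n-1)$ gives $(r+1)/N\le2/(n-1)$. ∎
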